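# Smooth Solutions from Rough Data: An Adaptive Greedy Algorithm with a Dimension-Free Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofinger's adaptive greedy algorithm returns approximations whose atomic norm does not exceed the unknown atomic norm of the target. Its error bound is proportional to the norm of the noise, which is about $\sigma\sqrt N$ for white noise of level $\sigma$ in dimension $N$.

We give a greedy algorithm that keeps the smoothness guarantee with probability $1-\alpha$ and matches any independent pilot estimate up to an additive error of order $\sigma\sqrt{\log(1/\alpha)}$. It works for every bounded dictionary, and for each of them the leading constant of this term is optimal. Consequently, requiring a smooth solution changes the minimax risk only by a dimension-free additive term. An extension to many dictionaries gives wavelet estimators that are at least as smooth as the target in a whole range of Besov and Triebel–Lizorkin norms, without the logarithmic loss in the rate incurred by universal soft thresholding.

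**Keywords:** Greedy Algorithm, Atomic Norm, Stochastic Noise, Smoothness Guarantee, Minimax Risk

**AMS Subject Classification:** 41A46, 41A65, 62G05

## 1 Introduction

Shallow networks and radial basis expansions approximate a function $f$ by a sum

$$f_k=\sum_{i=1}^k c_ig_i ,$$

whose elements $g_i$ are selected from a dictionary $G$. Throughout, $G$ is a subset of the unit ball of a real separable Hilbert space $H$, and $0\in G$. We write

$$K_b:=\overline{\mathrm{co}}(bG),\qquad |h|:=\inf\{b\ge0 \mid h\in K_b\}.$$

The sets $K_b$ increase with $b$, and $h\in K_b$ if and only if $|h|\le b$. The atomic norm $B:=|f|$ measures the smoothness of $f$. We assume that it is finite but unknown, and call $h$ *at least as smooth as $f$* if $|h|\le B$.

Greedy algorithms select the $g_i$ one at a time and converge at the rate $k^{-1/2}$ (cf. [12, 1]). The orthogonal greedy algorithm tolerates noise and can be faster, but the atomic norm of its iterates may be arbitrarily large [16]. Hofinger showed how to rule this out without knowing $B$.

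**Theorem 1.1** ([10, Theorem 4.6]). *Given data within a known distance $\xi$ of $f$, the adaptive greedy algorithm of [10], with its discrepancy rule, generates nondecreasing radii $b_j\le B$. Hence its iterates are at least as smooth as $f$.*

The discrepancy rule stops the iteration at a residual proportional to $\xi$. Three limitations remain.

1. The noise enters through its norm. For white noise, which is used in the experiments of [10], this means $\xi\approx\sigma\sqrt N$. The error bound is then no better than the error of the raw data.
2. Far more accurate estimators are often available, but the algorithm cannot use them unless a bound on their error is known. Honest confidence balls for all of $\mathbb R^N$ have radius at least of order $\sigma N^{1/4}$ [14], so such bounds depend on the dimension.
3. A radius update rests on the failure of a search. An incomplete search can push the radius above $B$, as observed in [10].

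For deterministic data, Harchaoui, Juditsky and Nemirovski [9] obtain increasing lower bounds on a norm from the dual certificates of a conditional gradient method. Our radius update is of their type. For white noise, the classical smoothness guarantee is that of Donoho [5]. It concerns orthonormal bases, covers all norms that are monotone in the moduli of the coefficients, and loses a logarithmic factor in the rate. Multiresolution estimators [7, 8, 4], which go back to Nemirovski, obtain such a guarantee by minimizing a convex functional over a confidence region. Their rates in [8, 4] also contain logarithmic factors.

We show that no such factor is needed, whatever the dictionary. Our data are

$$Y=f+e+\zeta,\qquad \|e\|\le\xi,\qquad \mathbb E\exp\langle\zeta,v\rangle\le\exp(\sigma^2\|v\|^2/2)\quad(v\in H). \tag{1.1}$$

The case $\sigma=0$ is the setting of Theorem 1.1. Gaussian white noise of any dimension is included, and no bound on $\|\zeta\|$ is assumed. Let $p\in H$ be any *pilot* estimate independent of $\zeta$; nothing need be known about its error. Our main result, Theorem 4.1, gives radii $b_k\le B$ with probability $1-\alpha$ and an error of at most

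$$\|p-f\|+\frac{2\xi+\sigma\sqrt{2\log(1/\alpha)}+\mathcal O_{\mathbb P}(\sigma)}{\sqrt{1-2\kappa}} .$$

Here $\kappa>0$ is a step parameter that may be arbitrarily small. The constants $2$ and $\sqrt2$ are optimal. For Gaussian noise a single observation supplies both the pilot and the data.

The idea is to let the pilot alone determine the iterates, and to use the data only for stopping. The radius can then cross $B$ at just one index, so a single scalar test protects the entire iteration. Testing nested models in a fixed order on held-out data is a known way to avoid overestimating a model index (see e.g. [17]). The new point is that the accepted iterate is essentially no farther from $f$ than the pilot.

Section 2 constructs the iterates and Section 3 controls the noise along them. Section 4 contains the main theorem, its sharpness and its consequence for minimax risks. Section 5 treats several dictionaries at once, and Section 6 works out two examples.

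## 2 Greedy Approximation with a Growing Radius

We begin with an iteration that involves neither the data nor the noise levels. It is fully corrective in the sense of [11]: unlike the method of [10], it refits all coefficients in each step, by a quadratic program.

---

**Algorithm 2.1:** Greedy path towards $p\in H$, with parameter $\kappa\in(0,1/4]$.

Set $f_0=0$ and $b_0=0$. For $k=0,1,\dots$:

1. Put $u_k=p-f_k$ and $d_k=\|u_k\|$. If $\sup_{g\in G}\langle u_k,g\rangle=0$, set $b_{k+1}=\infty$ and end the path.

2. Find $g_{k+1}\in G$ and $s_k\ge\sup_{g\in G}\langle u_k,g\rangle$ such that
$$b_{k+1}:=\max\Big\{b_k,\ \frac{\langle u_k,f_k\rangle+\kappa d_k^2}{s_k}\Big\} \tag{2.1}$$
satisfies
$$b_{k+1}\big(s_k-\langle u_k,g_{k+1}\rangle\big)\le\kappa d_k^2/2. \tag{2.2}$$

3. Let $f_{k+1}$ be the projection of $p$ onto $C_{k+1}:=b_{k+1}\,\mathrm{co}\{0,g_1,\dots,g_{k+1}\}$.

---

Step 2 is feasible: take $s_k$ equal to the supremum and let $g_{k+1}$ nearly attain it. We assume that all choices are made by a measurable rule depending only on $p$.

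**Remark 2.1.** For compact $G$, step 2 needs only a finite search. Take the best element $g_{k+1}$ of an $\eta$-net of $G$, put $s_k=\langle u_k,g_{k+1}\rangle+\eta d_k$, and halve $\eta$ until $\eta\le\kappa d_k/(2b_{k+1})$. All results below hold for this implementation.

The next lemma collects the geometric properties of the path.

**Lemma 2.2.** *We have $\langle u_k,f_k\rangle\ge0$ and*

$$\|u_k-u_l\|^2\le d_k^2-d_l^2\qquad\text{for } k\le l. \tag{2.3}$$

*If $b_k\le b<b_{k+1}$, then*

$$\langle u_k,h-f_k\rangle\le\kappa d_k^2\qquad\text{for all } h\in K_b. \tag{2.4}$$

*Proof.* The sets $C_0:=\{0\},C_1,\dots$ are convex and nested. Hence $\langle u_l,f_l-f_k\rangle\ge0$ for $k\le l$. Taking $k=0$ gives the first claim, and expanding $\|u_l+(f_l-f_k)\|^2$ gives (2.3).

If $b_{k+1}=\infty$, the left side of (2.4) is nonpositive. Otherwise the second entry attains the maximum in (2.1), so $\langle u_k,h\rangle\le b_{k+1}s_k=\langle u_k,f_k\rangle+\kappa d_k^2$. $\square$

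The usual rate survives the changes of radius.

**Theorem 2.3.** *Every iterate with $k\ge1$ satisfies*

$$d_k^2\le\frac{6b_k^2}{\kappa^3k}.$$

*Proof.* We may assume $d_k>0$. Fix $j<k$, and put $b=b_{j+1}$ and $w=bg_{j+1}-f_j$. Then $\|w\|\le2b$. By (2.1), (2.2) and $\langle u_j,f_j\rangle\ge0$,

$$\kappa d_j^2/2\le\langle u_j,w\rangle\le bd_j .$$

Thus $\lambda:=\kappa^2d_j^2/(4b^2)\le1$, and $f_j+\lambda w\in C_{j+1}$. It follows that

$$d_j^2-d_{j+1}^2\ge\lambda\kappa d_j^2-4\lambda^2b^2=(1-\kappa)\frac{\kappa^3d_j^4}{4b^2}\ge\frac{\kappa^3d_j^4}{6b_k^2}.$$

Therefore $d_{j+1}^{-2}-d_j^{-2}\ge\kappa^3/(6b_k^2)$, and we sum over $j<k$. $\square$

## 3 The Noise along the Greedy Path

The stopping index will depend on $\zeta$, so we need to bound $\langle\zeta,u_k\rangle$ for all $k$ at once. A union bound would bring in the length of the path. We avoid this by means of (2.3), which says that the increments are no larger than those of a Brownian motion in the time $d_k^2$. The chaining and slicing argument below is familiar from the theory of ordered linear smoothers [13, 3].

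**Lemma 3.1.** *Let $\zeta$ be as in (1.1) with $\sigma>0$, and let $p$ be independent of $\zeta$. For $\mu>0$ put*

$$W_\mu:=\sup_k\big(-\langle\zeta,u_k\rangle-\mu d_k^2\big)_+ .$$

*Then $\mathbb P(W_\mu>w)\le65\exp\big(-\mu w/(16\sigma^2)\big)$ for all $w>0$.*

*Proof.* We condition on $p$, so that the path is fixed. By (1.1),

$$\mathbb P\big(\langle\zeta,v\rangle>\sigma\|v\|\sqrt{2x}\big)\le \exp(-x)\qquad(v\in H,\ x>0). \tag{3.1}$$

For $T>0$ let $S_T:=\sup\{-\langle\zeta,u_k\rangle\mid d_k^2\le T\}$. Take nested partitions of $[0,T]$ into $4^j$ equal intervals, $j\ge1$. In every interval containing some $d_k^2$, choose one corresponding $u_k$ as representative. Let $\pi_j(k)$ be the representative of the interval containing $d_k^2$, and put $\pi_0(k)=0$.

By (2.3), $\pi_j(k)\to u_k$ and $\|\pi_j(k)-\pi_{j-1}(k)\|\le2^{1-j}\sqrt T$. There are at most $4^j$ such differences at level $j$. We apply (3.1) to their negatives, with $x+j\log8$ in place of $x$. Outside an event of probability at most $\exp(-x)$,

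$$S_T\le\sigma\sqrt{8T}\sum_{j\ge1}2^{-j}\sqrt{x+j\log8}\le\sigma\sqrt{8T(x+\log64)},$$

where the second step is Jensen's inequality. Hence $\mathbb P(S_T>s)\le64\exp(-s^2/(8\sigma^2T))$ for all $s>0$.

Suppose that $-\langle\zeta,u_k\rangle>\mu d_k^2+w$ for some $k$. Choose $j\ge1$ with $2^{j-1}w\le\mu d_k^2+w<2^jw$. Then $S_{2^jw/\mu}>2^{j-1}w$. With $q:=\exp(-\mu w/(16\sigma^2))$ we obtain

$$\mathbb P(W_\mu>w)\le64\sum_{j\ge1}q^{2^{j-1}}\le\frac{64q}{1-q}.$$

This is at most $65q$ if $q\le1/65$. For larger $q$ the claim is trivial. $\square$

## 4 An Adaptive Greedy Algorithm for Stochastic Noise

We now supply the stopping rule. In place of the norm of $Y-f_k$, it examines the component of this residual in the direction of the pilot.

---

**Algorithm 4.1:** Adaptive greedy approximation of data $Y$ with pilot $p$.

Choose $\alpha\in(0,1)$ and $\varepsilon>0$, and put $\tau=\xi+\sigma\sqrt{2\log(1/\alpha)}$.

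Run Algorithm 2.1 up to the first index $k=k_*$ at which the path ends, or $d_k\le\varepsilon$, or

$$\langle u_k,Y-f_k\rangle\le\kappa d_k^2+\tau d_k. \tag{4.1}$$

Return $\hat f=f_{k_*}$ and the radius $b_{k_*}$.

---

The following theorem is our main result.

**Theorem 4.1.** *Let $B=|f|<\infty$, let $Y$ satisfy (1.1), and let $p$ be independent of $\zeta$.*

*(a) With probability at least $1-\alpha$, Algorithm 4.1 stops with*

$$b_0\le b_1\le\dots\le b_{k_*}\le B\qquad\text{and}\qquad k_*\le\Big\lceil\frac{6B^2}{\kappa^3\varepsilon^2}\Big\rceil .$$

*On this event all iterates are at least as smooth as $f$.*

*(b) Whenever the algorithm stops,*

$$\|\hat f-f\|\le\max\Big\{\|p-f\|+\varepsilon,\ \sqrt{\|p-f\|^2+\Delta^2}\Big\}. \tag{4.2}$$

*Here $\Delta\ge0$ is a random variable which, for each $\beta\in(0,1)$, satisfies*

$$\Delta\le\frac{2\xi+\sigma\sqrt{2\log(1/\alpha)}+8\sigma\sqrt{\log(65/\beta)}}{\sqrt{1-2\kappa}} \tag{4.3}$$

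*with probability at least $1-\beta$.*

*(c) If $p$ belongs to the closed convex cone $\mathcal C:=\overline{\bigcup_bK_b}$, the algorithm stops for all data. In particular this holds if $G=-G$ and $G$ spans a dense subspace.*

*Proof.* (a) Condition on $p$, which fixes the path. If its radii ever exceed $B$, there is exactly one index $l$ with $b_l\le B<b_{l+1}$, and this index does not depend on $\zeta$. By (2.4) with $h=f$,

$$\langle u_l,Y-f_l\rangle\le\kappa d_l^2+\xi d_l+\langle\zeta,u_l\rangle .$$

By (3.1), condition (4.1) therefore holds at $l$ with probability at least $1-\alpha$, and then $k_*\le l$. So in either case, with probability at least $1-\alpha$, all radii used are at most $B$. Theorem 2.3 and the criterion $d_k\le\varepsilon$ then bound $k_*$.

(b) Write $k=k_*$, $a=\xi+\tau$ and $c=1-2\kappa$. If $d_k\le\varepsilon$, the triangle inequality gives (4.2). Otherwise we use the identity

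$$\|f_k-f\|^2=\|p-f\|^2-d_k^2+2\langle u_k,f-f_k\rangle . \tag{4.4}$$

If the path ends at $k$, the last term is nonpositive. If (4.1) holds, then

$$\langle u_k,f-f_k\rangle\le\kappa d_k^2+ad_k-\langle\zeta,u_k\rangle . \tag{4.5}$$

In both cases (4.2) follows with

$$\Delta^2:=\sup_j\big(2ad_j-cd_j^2-2\langle\zeta,u_j\rangle\big)_+ .$$

For $\sigma=0$ we have $\Delta^2\le a^2/c$, which is (4.3). For $\sigma>0$ and $0<\mu<c/2$ we have

$$\Delta^2\le\frac{a^2}{c-2\mu}+2W_\mu .$$

Put $a'=8\sigma\sqrt{\log(65/\beta)}$ and $2\mu=ca'/(a+a')$. By Lemma 3.1, $2W_\mu\le a'^2/(2\mu)$ with probability at least $1-\beta$. On this event

$$\Delta^2\le\frac{a(a+a')}c+\frac{a'(a+a')}c=\frac{(a+a')^2}c .$$

(c) Choose $b$ and $h\in K_b$ with $\|p-h\|\le\varepsilon/2$. If all radii are at most $b$, then $d_k\to0$ by Theorem 2.3. Otherwise $b_l\le b<b_{l+1}$ for some $l$, and (2.4) gives

$$d_l^2=\langle u_l,h-f_l\rangle+\langle u_l,p-h\rangle\le\kappa d_l^2+\varepsilon d_l/2 .$$

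Hence $d_l\le\varepsilon$. $\square$

**Remark 4.2 (Deterministic noise).** For $\sigma=0<\xi$ take $p=Y$ and $\varepsilon=\xi$. Then (4.1) is the discrepancy rule $\|Y-f_k\|\le\xi/(1-\kappa)$. We recover the conclusion of Theorem 1.1, with error at most $2\xi/\sqrt{1-2\kappa}$ after at most $\lceil6B^2/(\kappa^3\xi^2)\rceil$ steps. This special case is close to the method of [9].

**Remark 4.3 (Unknown noise distribution).** Repeated measurements make it unnecessary to know $\sigma$. Let $Y_1,\dots,Y_n$ have symmetric noises $\zeta_i$, independent of each other and of $p$. Put $\tau=\xi$, and regard (4.1) as satisfied if it holds for at least one $Y_i$. Passing the index $l$ in the proof of (a) requires $\langle\zeta_i,u_l\rangle>0$ for every $i$. Thus (a) holds with $\alpha=2^{-n}$, without any moment assumption. If the noises satisfy (1.1), a union bound over $i$ gives (b) with numerator $2\xi+8\sigma\sqrt{\log(65n/\beta)}$ in (4.3).

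We next show that (4.3) is sharp. Call a possibly randomized estimator *$\alpha$-smooth* if $\mathbb P(|\hat f|\le|f|)\ge1-\alpha$ for all $f$ with $|f|<\infty$ and all fixed $e$ with $\|e\|\le\xi$. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. We use the Neyman–Pearson lemma in the following form. Let $\alpha\le\beta$, and let two Gaussian laws with covariance $\sigma^2I$ have means at distance at most $\sigma(z_\alpha-z_\beta)$. Then an event of probability at most $\alpha$ under one has probability at most $\beta$ under the other.

**Theorem 4.4.** *Let $H=\mathbb R^N$, $\zeta\sim\mathcal N(0,\sigma^2I)$, $\alpha\le1/2$ and $a_0:=2\xi+\sigma z_\alpha>0$. For every dictionary, every $\alpha$-smooth estimator and every $f$ with $|f|<\infty$ and $\|f\|\ge a_0$, there is an $e$ with $\|e\|\le\xi$ such that*

$$\mathbb P\big(\|\hat f-f\|\ge a_0\big)\ge1/2 .$$

*Proof.* The function $b\mapsto\mathrm{dist}(f,K_b)$ decreases continuously from $\|f\|$ to $0$. Choose $b$ at which it equals $a_0$. Let $f'$ be the projection of $f$ onto $K_b$, and put $v=(f-f')/a_0$, $e=-\xi v$ and $e'=\xi v$. The means $f+e$ and $f'+e'$ have distance $\sigma z_\alpha$. The event $\hat f\notin K_b$ has probability at most $\alpha$ under $(f',e')$, hence at most $1/2$ under $(f,e)$. On its complement $\|\hat f-f\|\ge a_0$. $\square$

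The estimator in Theorem 4.4 may use any fixed pilot, even one that happens to equal $f$. Since $z_\alpha\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$, neither of the first two constants in the numerator of (4.3) can be reduced.

Finally we dispense with the separate pilot. For $F\subset\{f\mid |f|<\infty\}$ define

$$R(\tilde f,F):=\sup_{f\in F,\ \|e\|\le\xi}\big(\mathbb E\|\tilde f(Y)-f\|^2\big)^{1/2},$$

where $e$ is nonrandom. Let $R(F)$ be the infimum over all estimators, and $R_\alpha(F)$ the infimum over the $\alpha$-smooth ones. We call $F$ star-shaped if $\lambda F\subset F$ for $0\le\lambda\le1$.

**Corollary 4.5.** *Let $\zeta$ be centered Gaussian with known covariance $\Sigma$, where $\|\Sigma\|\le\sigma^2$. Then for every dictionary and every star-shaped $F$,*

$$R(F)\le R_\alpha(F)\le R(F)+2\xi+\sigma\big(\sqrt{2\log(1/\alpha)}+19\big).$$

*Proof.* We use the standard splitting of a Gaussian observation (cf. [15]). Draw an independent copy $\zeta'$ of $\zeta$, fix $\theta>0$, and put

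$$Y'=Y+\theta\zeta',\qquad Y''=Y-\zeta'/\theta,\qquad t=\sqrt{1+\theta^2}. \tag{4.6}$$

The two noises are jointly Gaussian and uncorrelated, hence independent. Their covariances are $t^2\Sigma$ and $(1+\theta^{-2})\Sigma$.

Given any estimator $\tilde f$, let $p$ be the projection of $t\tilde f(Y'/t)$ onto $\mathcal C$. The vector $Y'/t$ is an admissible observation of $f/t\in F$, and $f\in\mathcal C$. Therefore $\mathbb E\|p-f\|^2\le t^2\rho^2$, where $\rho=R(\tilde f,F)$. Algorithm 4.1 with data $Y''$ and pilot $p$ always stops and is $\alpha$-smooth.

A variable $V$ with $\mathbb P(V^2>x)\le65\exp(-x)$ has $\mathbb EV^2\le1+\log65<(19/8)^2$. Put $A=\sigma(\sqrt{2\log(1/\alpha)}+19)/\sqrt{1-2\kappa}$. Then (4.2), (4.3) and Minkowski's inequality give

$$R(\hat f,F)\le\sqrt{(1+\theta^2)\rho^2+(1+\theta^{-2})A^2}+\frac{2\xi}{\sqrt{1-2\kappa}}+\varepsilon . \tag{4.7}$$

The infimum of the square root over $\theta$ is $\rho+A$. Let $\kappa,\varepsilon\to0$ and minimize over $\tilde f$. $\square$

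Thus, whenever $R(F)$ is large compared with $\xi+\sigma\sqrt{\log(2/\alpha)}$, the smoothness requirement changes neither the minimax rate nor its leading constant. For fixed $\theta$ the estimator in (4.7) does not depend on $F$, so it also inherits the adaptivity of $\tilde f$.

## 5 Several Smoothness Parameters at Once

Consider now $m$ dictionaries, with sets $K^i_b$ and atomic norms $|\cdot|_i$. We ask for one approximation that is at least as smooth as $f$ in all of them. The cost depends on a constant $\Lambda$ such that

$$\mathrm{dist}\Big(x,\bigcap_iK^i_{b^i}\Big)\le\Lambda\max_i\mathrm{dist}(x,K^i_{b^i})\qquad(x\in H,\ b^1,\dots,b^m\ge0). \tag{5.1}$$

This is a uniform version of linear regularity. Both this notion and the strategy of moving to the remotest set come from the theory of projection algorithms [2].

Let $Y_1,\dots,Y_n$ satisfy (1.1) with nonrandom $e$ and $\xi+\sigma>0$, and let their noises be independent of each other and of $p$. One Gaussian observation yields such data, with $\sigma\sqrt n$ in place of $\sigma$: take $Y_\nu=Y+\sqrt n(\zeta'_\nu-\bar\zeta')$, where $\bar\zeta'$ is the average of $n$ independent copies $\zeta'_\nu$ of the noise.

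---

**Algorithm 5.1:** Approximation with $m$ unknown smoothness parameters.

Put $p_0=p$, $\kappa=1/8$, $\alpha'=\alpha/(2mn)$, $L=\log(65/\alpha')$ and $\varepsilon=48(\xi+\sigma\sqrt L)$.

For $\nu=1,\dots,n$:

1. For each dictionary run Algorithm 4.1 with pilot $p_{\nu-1}$, data $Y_\nu$ and level $\alpha'$. Call the returned radii $b^1_\nu,\dots,b^m_\nu$.
2. Let $p_\nu$ be an output farthest from $p_{\nu-1}$, and put $D_\nu=\|p_\nu-p_{\nu-1}\|$. Leave the loop if $D_\nu\le\varepsilon$.

Among the rounds performed, choose $\nu$ with the least $D_\nu$. Return the projection $\hat f$ of $p_{\nu-1}$ onto $\bigcap_iK^i_{b^i_\nu}$.

---

The last step is a convex projection, and we claim no bound on the number of terms in its result.

**Theorem 5.1.** *Assume (5.1) and $|f|_i<\infty$ for all $i$. With probability at least $1-\alpha$, Algorithm 5.1 terminates, $|\hat f|_i\le|f|_i$ for all $i$, and*

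$$\|\hat f-f\|\le\Big(1+\frac{2\Lambda}{\sqrt n}\Big)\|p-f\|+48\Lambda\Big(\xi+\sigma\sqrt{\log(130mn/\alpha)}\Big).$$

*Proof.* The pilot $p_{\nu-1}$ is independent of the noise in $Y_\nu$. By a union bound, with probability at least $1-2mn\alpha'=1-\alpha$ every run satisfies both the conclusion of Theorem 4.1(a) and the bound $W_{1/8}\le128\sigma^2L$ from Lemma 3.1. We work on this event. All radii obey $b^i_\nu\le|f|_i$, which proves the smoothness claim.

Suppose $D_\nu>\varepsilon$. For the run that produced $p_\nu$, either the path ended or (4.5) holds. In both cases (4.4) gives

$$\|p_\nu-f\|^2\le\|p_{\nu-1}-f\|^2-\tfrac12D_\nu^2+2aD_\nu+256\sigma^2L ,$$

where $a\le2\xi+\sigma\sqrt{2L}$. By the choice of $\varepsilon$, each of the last two terms is at most $D_\nu^2/8$. Such a round therefore lowers the squared error by at least $D_\nu^2/4$.

It follows that $\|p_{\nu-1}-f\|\le\|p-f\|$ in every round performed, and that the least $D_\nu$ is at most $\max\{\varepsilon,2\|p-f\|/\sqrt n\}$. For the selected round, (5.1) gives $\|\hat f-p_{\nu-1}\|\le\Lambda D_\nu$. The triangle inequality finishes the proof. $\square$

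**Remark 5.2.** A factor $\Lambda$ in the remainder is unavoidable. Consider $m$ norms on $\mathbb R^N$, one observation with white noise, and $\alpha<1/(2m)$. Put $a_0=\xi+\sigma(z_\alpha-z_{1/(2m)})$. If (5.1) fails for a constant $\Lambda'$, scaling gives radii and a vector $f$ within distance $a_0$ of every $K^i_{b^i}$, but farther than $\Lambda'a_0$ from their intersection.

Take $e=0$, and compare $f$ with its projection onto each set as in Theorem 4.4. An estimator that is $\alpha$-smooth for all $m$ norms lies outside any one of these sets with probability at most $1/(2m)$. Its error thus exceeds $\Lambda'a_0$ with probability at least $1/2$.

## 6 Examples

We first return to the dictionary used in the experiments of [10]. It consists of the Gaussians $\pm c\exp(-50(x-t)^2)$ with $x,t\in[-0.2,1.2]$, to which we add $0$. Sample at $N\ge2$ points with independent $\mathcal N(0,\omega^2)$ errors, and use the root mean square norm. Then $\|\zeta\|\approx\omega$, so the error bound of [10] does not improve as $N$ grows. In (1.1), however, $\xi=0$ and $\sigma=\omega/\sqrt N$.

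Expand the Gaussians in powers of $t-1/2$, and let $V_j$ be the span of the first $j$ coefficient functions. Cauchy's estimate on the disc of radius $1.4$ gives $\mathrm{dist}(f,V_j)\le CB2^{-j}$, uniformly in $N$. Use (4.6) with $\theta=1$, and take as pilot the projection of $Y'$ onto $V_j$ with $j=\lceil\log_2N\rceil$. Apply Theorem 4.1 to $Y''$ with $\kappa=1/4$ and $\varepsilon=\sigma$, and bound the pilot error by the usual chi-square tail estimate. With probability at least $1-3\alpha$,

$$|\hat f|\le B\qquad\text{and}\qquad\|\hat f-f\|\le C\Big(\frac BN+\omega\sqrt{\frac{\log(N/\alpha)}N}\Big).$$

Our second example is the setting of Donoho [5]. Let $x\in\mathbb R^N$, $N=2^J\ge4$, be a vector of wavelet coefficients on $[0,1]$. Give a coefficient of level $j$ the weight $w_i=2^j\in[1,N]$, and put

$$|x|_{s,q,r}:=\Big(\sum_{A\in\mathcal A}\Big(\sum_{i\in A}(w_i^s|x_i|)^q\Big)^{r/q}\Big)^{1/r}. \tag{6.1}$$

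We allow two choices of $\mathcal A$, each consisting of at most $N$ sets. If the sets are the levels, (6.1) gives the Besov sequence norms. If each set consists of the indices whose dyadic intervals contain a given interval of the finest scale, it gives the Triebel–Lizorkin sequence norms. In both cases this is up to a shift of $s$ and a constant factor. Each norm is, up to a factor, the atomic norm of its suitably scaled unit ball.

Fix an integer $P\ge2$ and write $\ell=\log N$. From now on, constants depend only on $P$.

**Lemma 6.1.** *Every finite family of the norms (6.1) with $|s|\le P$ and $1+N^{-2}\le q,r\le P$ satisfies (5.1) with $\Lambda\le C\ell^{5/2}$.*

*Proof.* We may assume that all radii are positive and that $x$ lies outside the intersection. Let $z\ne0$ be its projection onto the intersection, and let $D$ be the maximum on the right of (5.1). The norms are differentiable away from $0$, and $0$ is interior to all the balls. Hence

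$$x-z=\sum_\iota\lambda_\iota v_\iota,\qquad\lambda_\iota\ge0,$$

where the $v_\iota$ are the outer unit normals at $z$ of the active constraints. Since $\langle x-z,v_\iota\rangle\le D$, we have $\|x-z\|^2\le D\sum\lambda_\iota$.

All normals have the sign pattern of $z$, so their inner products are nonnegative. Suppose that they can be divided into $M$ classes of diameter at most $1$. Within a class the inner products are at least $1/2$, so the Cauchy–Schwarz inequality gives $\|x-z\|^2\ge(\sum\lambda_\iota)^2/(2M)$. Thus $\|x-z\|\le\sqrt{2M}\,D$. It remains to show that $M\le C\ell^5$ classes suffice for each choice of $\mathcal A$.

Scale $z$ so that $\max_i|z_i|=1$, and discard its zero coordinates, at which all normals vanish. Put $y_i=w_i^s|z_i|$ and $S_A=(\sum_{i\in A}y_i^q)^{1/q}$. Up to the signs of the $z_i$, the normal is $\gamma/\|\gamma\|$, where

$$\gamma_i=\sum_{A\ni i}\exp(\phi_{iA}),\qquad\phi_{iA}=s\log w_i+(q-1)\log\frac{y_i}{S_A}+(r-1)\log S_A .$$

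Each of the three summands of $\phi_{iA}$ is bounded above by $C\ell$. Each therefore has modulus at most $C\ell+|\phi_{iA}|$. Furthermore, $\partial_s\log y_i$, $\partial_s\log S_A$ and $\partial_q\log S_A$ have modulus at most $\ell$. For the last of these, note that it equals $-q^{-2}$ times the entropy of the probability vector $(y_i^q/S_A^q)_{i\in A}$. Consequently, if $\partial$ is a partial derivative in the coordinates $(s,\log(q-1),\log(r-1))$, then

$$|\partial\phi_{iA}|\le C\ell+|\phi_{iA}| .$$

An index with $|z_i|=1$ has $N^{-P}\le y_i\le S_A\le N^{P+1}$ for $A\ni i$. Hence $\|\gamma\|\ge N^{-C_1}$ for some constant $C_1$. Terms with $\phi_{iA}\ge-(2C_1+4)\ell$ satisfy $|\phi_{iA}|\le C\ell$. There are at most $N^2$ other terms, and for each of them

$$|\phi_{iA}|\exp(\phi_{iA})\le\exp(\phi_{iA}/2)\le N^{-C_1-2}.$$

Together these bounds give $\|\partial\gamma\|\le C\ell\|\gamma\|$. So $\gamma/\|\gamma\|$ is $C\ell$-Lipschitz on a box with side lengths at most $2P$, $C\ell$ and $C\ell$. Dividing this box into $C\ell^5$ sufficiently small cells produces the required classes. $\square$

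**Corollary 6.2.** *Let $\xi=0$ and $\zeta\sim\mathcal N(0,\sigma^2I_N)$. For every estimator $\tilde f$ there is a randomized estimator $\hat f$ with the following two properties. For every $f$, with probability at least $1-N^{-2}$,*

$$|\hat f|_{s,q,r}\le|f|_{s,q,r}\qquad\text{for all } |s|\le P,\ 1\le q,r\le P,$$

*in both the Besov and the Triebel–Lizorkin scale. For every star-shaped $F\subset\mathbb R^N$,*

$$R(\hat f,F)\le\Big(1+\frac C{\log N}\Big)R(\tilde f,F)+C\sigma\log^7N+\frac5N\sup_{f\in F}\|f\| .$$

*Proof.* Take a parameter grid of mesh $N^{-2}$ in the range of Lemma 6.1. It gives $m\le CN^6$ norms. Apply (4.6) with $\theta^2=1/\ell$, and put $p=t\tilde f(Y'/t)$. As in Corollary 4.5,

$$(\mathbb E\|p-f\|^2)^{1/2}\le(1+1/\ell)R(\tilde f,F)\qquad(f\in F).$$

Split $Y''$ into $n=\lceil\ell^7\rceil$ independent observations, each of noise level at most $C\sigma\ell^4$. Let $h$ be the output of Algorithm 5.1 with $\alpha=N^{-2}$. All runs stop, by Theorem 4.1(c). By Theorem 5.1 and Lemma 6.1, with probability at least $1-N^{-2}$ the vector $h$ is at least as smooth as $f$ in all grid norms, and

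$$\|h-f\|\le(1+C/\ell)\|p-f\|+C\sigma\ell^7 .$$

On the exceptional event we use that $h$ arises from $p$ by projections onto convex sets containing $0$. This gives $\|h\|\le\|p\|$, hence $\|h-f\|\le\|p-f\|+2\|f\|$. That event thus adds at most $2\|f\|/N$ to the risk.

By the derivative bounds used in Lemma 6.1, applied to both sums in (6.1), $\log|x|_{s,q,r}$ is $\ell$-Lipschitz in each parameter for $x\neq0$. Every norm in the stated range is therefore within a factor $\exp(3\ell/N^2)$ of a grid norm. Hence $\hat f:=\exp(-6\ell/N^2)\,h$ has the required smoothness. The rescaling adds at most $6\ell N^{-2}\|f\|\le3\|f\|/N$ to the error. $\square$

For $\sigma=N^{-1/2}$, a Besov ball of smoothness $\varsigma>1/q$ has minimax risk of order $N^{-\varsigma/(2\varsigma+1)}$. The SureShrink estimator attains this order without knowing the ball [6]. The additive terms in Corollary 6.2 are of smaller order. With SureShrink as $\tilde f$, we therefore obtain one estimator that attains these rates with no logarithmic factor and, with probability at least $1-N^{-2}$, is at least as smooth as the target in all the norms of the corollary.
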